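# Convex hulls of TU integer recourse models: Counterexamples to finite conic formulations, and a sharp tail condition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex hull of the recourse function of totally unimodular (TU) integer recourse models. It is known that this hull may differ from the α\*-approximation and need not be polyhedral. We show that it need not have any finite semidefinite formulation, even with auxiliary variables. One explicit TU matrix with unit costs is a counterexample for all independent and identically distributed continuous right-hand sides that have a finite mean, a finite right end point, and a tail that vanishes there like a power $\kappa>1$. This includes the symmetric triangular distribution. For every $d$, a TU matrix with $O(d)$ rows remains a counterexample if finitely many arbitrary convex constraints in $d$ variables are also allowed. This order is optimal. The condition $\kappa>1$ is sharp: for independent beta$(1,\kappa)$ right-hand sides with $\kappa\le1$, the α\*-approximation is the convex hull for every TU matrix.

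**Keywords** Stochastic programming · Integer recourse · Convex hull · Semidefinite representability

## 1 Introduction

In an integer recourse model, a decision is taken before the data are known and is corrected afterwards by indivisible actions. We consider the two-stage problem $\min\{cx+Q(z): Tx=z,\ x\in X\}$, where

$$Q(z):=\mathbb E_\omega[v(\omega-z)],\qquad v(s):=\min_y\{qy: Wy\ge s,\ y\in\mathbb Z^{n_2}_+\},\qquad z,s\in\mathbb R^m .$$

Our standing assumptions are that

(i) $W$ is an integer matrix and the recourse is complete,

(ii) $v(s)>-\infty$ for every $s$, and

(iii) $\omega$ is continuously distributed and has a finite mean.

The function $Q$ is then finite, but usually not convex. Its *convex hull* $Q^{**}$ is its greatest convex minorant on $\mathbb R^m$.

Klein Haneveld et al. (1995) study this hull for simple integer recourse with discrete distributions. Van der Vlerk (2004) claimed that, for TU matrices $W$, it equals a continuous recourse function with discrete right-hand side, the α\*-approximation. Romeijnders and Van der Vlerk (2012) refute the claim. In their Example 2, a triangular distribution produces a hull with a quadratic piece, so that no polyhedral function can be the hull. They suggest looking for other ways to obtain $Q^{**}$. Later research has concentrated on error bounds for convex approximations; see Romeijnders et al. (2015, 2016) and, recently, Kryeziu (2026).

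The triangular example leaves room for a repair, because its hull can be described by second-order cone constraints. One could hope that conic constraints, together with convex functions of a few variables each, describe the hull of every TU model with such a distribution.

We show that this is false. For the distribution of that same example, and for every distribution with a similar right tail, one TU matrix with unit costs has a hull without any semidefinite formulation. If arbitrary convex constraints are allowed as well, then in the worst case one of them must involve a constant fraction of $m$ variables. To our knowledge, earlier work does not even exclude second-order cone formulations for TU models with independent triangular right-hand sides.

The first convex semialgebraic sets without a semidefinite formulation were found by Scheiderer (2018). We use the example of Bodirsky et al. (2022), the cone of copositive matrices of order five. The difficulty is to find this cone in a single recourse function in which neither the costs nor the distribution can be chosen. We do so by three successive limits, none of which increases the size of a formulation.

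Section 2 defines formulations, Section 3 contains the counterexamples, and Section 4 shows in which respects they are sharp.

## 2 Finite formulations of the convex hull

Let $v_{LP}$ be the LP relaxation of $v$. The α-approximation (Van der Vlerk (2004), Klein Haneveld et al. (2006)) is

$$Q_\alpha(z):=\mathbb E_\omega\big[v_{LP}(\lceil\omega-\alpha\rceil+\alpha-z)\big].$$

The α\*-approximation takes $\alpha_i^*$ to minimize $\mathbb E[\lceil\omega_i-x\rceil+x]$ over $x\in[0,1)$. For bounded $\omega$ it is the value function of a finite linear program. We allow a much larger class of descriptions.

**Definition 1** Let $k,r\ge1$ and $d\ge0$. A convex function has a *$(k,r,d)$-formulation* if its epigraph is a coordinate projection of a set

$$F=\{w\in\mathcal L:\ L_0(w)\succeq0,\ \ L_j(w)\in K_j,\ j=1,\dots,r\}.$$

Here $\mathcal L$ is an affine subspace of a Euclidean space of any dimension, $L_0$ is an affine map into the symmetric $k\times k$ matrices, $L_1,\dots,L_r$ are affine maps into $\mathbb R^d$, and $K_1,\dots,K_r\subseteq\mathbb R^d$ are arbitrary convex sets. For $d=0$ we speak of a *semidefinite formulation*.

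Semidefinite formulations include linear and second-order cone formulations. The case $d=3$ adds exponential cones, power cones, and all convex functions of one or two variables.

We analyze formulations by factoring slack matrices, following Yannakakis (1991) and Gouveia et al. (2013). Fix $(k,r,d)$ and put $D:=d+1$.

**Definition 2** A possibly infinite matrix $S(x,y)$ is *factorable* if

$$S(x,y)=\langle A(x),B(y)\rangle+\sum_{j=1}^rS_j(x,y),\tag{1}$$

where $A(x)$ and $B(y)$ are positive semidefinite of order $k$, and each $S_j$ is entrywise nonnegative and has rank at most $D$.

The *slack matrix* of a function $\Phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ has entries $\Phi(x)-\ell(x)$, where $\Phi(x)<\infty$ and $\ell$ is an affine minorant of $\Phi$. We call $\Phi$ *tame* if all finite submatrices of its slack matrix are factorable.

A tame function need not be convex. Tameness is preserved by invertible affine substitutions, by positive scaling, and by adding affine functions.

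The next two lemmas adapt known arguments. Bounded semidefinite factorizations are due to Briët et al. (2015); see Fawzi et al. (2015) for the resulting closure under limits.

**Lemma 1** *If $S$ has bounded entries and each of its finite submatrices is a limit of factorable matrices, then $S$ is factorable.*

*Proof* Consider first a finite factorable matrix with entries at most $M$. Compress all $A(x)$ and $B(y)$ to the sum of the ranges of the $A(x)$, and let $\bar A$ maximize the determinant on $\operatorname{conv}\{A(x)\}$. After a congruence on the $A(x)$ and the inverse congruence on the $B(y)$, we have $\bar A=I$. Optimality gives $\operatorname{tr}(A(x)-I)\le0$. Also $\operatorname{tr}B(y)=\langle\bar A,B(y)\rangle\le M$. Padding with zeros yields a factorization with

$$\operatorname{tr}A(x)\le k,\qquad \operatorname{tr}B(y)\le M,\qquad 0\le S_j\le M.$$

Now take $M>\sup S$. The tuples $(A,B,S_1,\dots,S_r)$ on the full index sets that satisfy these bounds and the semidefiniteness and rank conditions form a compact set in the product topology. Those that reproduce a given finite submatrix of $S$ to within $\varepsilon$ form a closed subset. It is nonempty, as we may extend a finite factorization by zeros. These subsets have the finite intersection property, and a common point satisfies (1). ∎

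**Lemma 2** *If $Q^{**}$ has a $(k,r,d)$-formulation, or is a uniform limit of functions that have one, then $Q$ is tame.*

*Proof* Let $\varphi$ have a formulation with feasible set $F$, and let $|\varphi-Q^{**}|\le\varepsilon$. Without changing $F$, we may take $\mathcal L=\operatorname{aff}F$ and $K_j=L_j(F)$, and compress $L_0$ to the sum of the ranges of the matrices in $L_0(F)$. Any $w_0\in\operatorname{ri}F$ then satisfies $L_0(w_0)\succ0$ and $L_j(w_0)\in\operatorname{ri}K_j$.

Under this Slater condition, convex duality (Rockafellar (1970), Theorems 16.3 and 16.4) expresses every affine function that is nonnegative on $F$ as

$$\langle B,L_0(w)\rangle+\sum_{j=1}^r h_j(L_j(w)),\qquad w\in\mathcal L,$$

with $B\succeq0$ and with $h_j$ affine and nonnegative on $K_j$.

For an affine minorant $\ell$ of $Q$, apply this to $\theta-\ell(z)+\varepsilon$, where $(z,\theta)$ are the epigraph coordinates. Evaluate at a point of $F$ that projects to $(z,Q(z)+\varepsilon)$. Affine functions on $\mathbb R^d$ form a space of dimension $D$, so the matrix $Q(z)-\ell(z)+2\varepsilon$ is factorable. Let $\varepsilon\downarrow0$ and apply Lemma 1 to each finite submatrix. ∎

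**Lemma 3** *For small $\varepsilon>0$, let $\Psi_\varepsilon$ be a tame function on a Euclidean space, and let $\pi_\varepsilon$ be an affine map from that space to $\mathbb R^N$. Suppose that $\Phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ satisfies the following.*

*(L1) If $\Phi(x)<\infty$, there are points $t_\varepsilon$ with $\pi_\varepsilon(t_\varepsilon)=x$ and $\Psi_\varepsilon(t_\varepsilon)\to\Phi(x)$.*

*(L2) If $\ell$ is an affine minorant of $\Phi$, then $\liminf_{\varepsilon\downarrow0}\,\inf(\Psi_\varepsilon-\ell\circ\pi_\varepsilon)\ge0$.*

*Then $\Phi$ is tame.*

*Proof* By (L2), $\ell\circ\pi_\varepsilon$ becomes a minorant of $\Psi_\varepsilon$ after subtracting a constant that tends to zero. By (L1), every finite slack submatrix of $\Phi$ is therefore a limit of factorable matrices. Apply Lemma 1. ∎

## 3 Counterexamples to finite formulations

### 3.1 The model and the main result

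Let $G=(V,E)$ be a graph on $V=\{1,\dots,n\}$ with a loop at every vertex. We regard an edge as a set $e=\{i,j\}$ with $i\le j$, so that $|e|=1$ for loops. Define

$$
\begin{aligned}
v_G(s):=\min_{y\in\mathbb Z_+^{3n}}\ &\sum_{i\in V}(y_i^0+y_i^1+y_i^2)\\
\text{s.t. }\ &y_i^1+y_j^2\ge s_e, && e=\{i,j\}\in E,\ i\le j,\\
&y_i^0-y_i^1-y_i^2\ge s_i, && i\in V.
\end{aligned}
$$

Thus the demand on an edge is served from its end points, and vertex $i$ buys extra capacity $y_i^0$ if its workload exceeds $-s_i$. Let $Q_G$ be the recourse function. It has $m=|V|+|E|$ arguments.

Assumptions (i) and (ii) clearly hold. Deleting the unit columns of $y^0$ and negating the vertex rows leaves the edge–vertex incidence matrix of a bipartite multigraph. Hence the recourse matrix is TU.

**Theorem 1** *Let the components of $\omega$ be independent and identically distributed and satisfy (iii). Suppose that for some $b\in\mathbb R$, $C>0$ and $\kappa>1$,*

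$$H(t):=\mathbb P\{\omega_1>b-t\}=(C+o(1))\,t^\kappa\qquad\text{as }t\downarrow0.\tag{2}$$

*(a) If $G$ is the complete graph with loops on 64 vertices, so that $m=2144$, then $Q_G^{**}$ has no semidefinite formulation.*

*(b) There is an absolute constant $M$ such that, for every $d\ge1$, there is a graph $G$ with $m\le Md$ for which $Q_G^{**}$ has no $(k,r,d)$-formulation for any $k$ and $r$. The graph does not depend on the distribution.*

*In both cases, $Q_G^{**}$ is not even a uniform limit of functions having such formulations with fixed $k$ and $r$.*

**Example 1** The triangular distribution on $[0,1]$ with mode $1/2$, used by Romeijnders and Van der Vlerk (2012), satisfies (2) with $\kappa=2$. More generally, (2) holds for every compactly supported density that is continuous on $\mathbb R$ and consists of finitely many polynomial pieces. This includes trapezoidal densities arbitrarily close in $L^1$ to a uniform one. It also holds for every beta distribution whose second parameter exceeds one.

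The proof shows that tameness of $Q_G$ passes first to sums of products of powers, then to quartic polynomials, and then to solution sets of quadratic equations. Below, $c_0$ and $K$ denote positive constants that do not depend on $\varepsilon$ and may change from line to line.

### 3.2 The recourse function near the end of the support

**Lemma 4** *Under the assumptions of Theorem 1, if $Q_G$ is tame, then for every $a\in\mathbb R^E_+$ so is*

$$\Phi_a(x):=\sum_{e\in E}a_e\prod_{i\in e}(x_i^+)^\kappa,\qquad x\in\mathbb R^V.$$

The weights $a_e$ are not data of the model. They will arise as small probabilities of demand, which we control by putting prices on the tender variables of the edges.

*Proof* Lemma 3 applies to the functions $\Phi_{a+\varepsilon\mathbf 1}\ge\Phi_a$, so we may assume that all $a_e>0$.

*Estimates for $Q_G$.* Substitute $z_e=b-t_e$ and $z_i=b+1-t_i$, and write $R(t):=Q_G(z)=\mathbb E[v_G(\xi)]$ with $\xi:=\lceil\omega-z\rceil$. Then

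$$\mathbb P\{\xi_e\ge1\}=H(t_e),\qquad \mathbb P\{\xi_i\ge0\}=H(t_i).$$

By (2), $H(t)=0$ for $t\le0$, and $H(t)\ge c_0(t^+)^\kappa$ for $t\le2$.

We have $v_G(s)=0$ for $s\le0$. If $s$ is integer and $s_e\ge1$, then

$$v_G(s)\ge1+\mathbb 1\{s_i\ge0\text{ for all }i\in e\},$$

with equality if $s_e=1$ and all other coordinates are nonpositive.

Put $\Sigma(t):=\sum_eH(t_e)$. The probability that $e$ is the only edge with positive demand lies between $H(t_e)(1-\Sigma(t))$ and $H(t_e)$. The probability that two or more edges have positive demand is at most $\Sigma(t)^2$. Hence

$$R(t)=\sum_eH(t_e)\Big(1+\prod_{i\in e}H(t_i)\Big)+\operatorname{err}(t),\tag{3}$$

where $\operatorname{err}(t)\ge-2\Sigma(t)^2$ for all $t$. If $t\le\mathbf 1$, then $\xi_e\le1$ and $\xi_i\le0$ almost surely, and so also $\operatorname{err}(t)\le K\Sigma(t)^2$.

Let $u(t)$ be the largest of the numbers $0$, $t_e$ ($e\in E$) and $t_i-1$ ($i\in V$). Since $v_G(s)$ is at least every coordinate of $s$, we have, with $u=u(t)$,

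$$R(t)\ge\mathbb E\big[\lceil\omega_1-b+u\rceil^+\big]\ge c_0\min\{u^\kappa,u\}.\tag{4}$$

Indeed, the expectation is at least $H(u)$, and for $u\ge1$ it is at least $uH(1/2)/2$.

*The rescaling.* Put $\tau:=H(\varepsilon)$. Since $\kappa>1$, we have $\tau/\varepsilon\to0$. Define

$$p_e:=a_e\tau^{5-|e|},\qquad \theta_e:=(p_e/C)^{1/\kappa},\qquad \gamma_e:=\kappa p_e/\theta_e,$$

$$J_e(t):=H(t)-\gamma_et,\qquad \mu_e:=\min_{t\le1}J_e(t)\le0.$$

The function $w\mapsto J_e(\theta_ew)/p_e$ converges to $(w^+)^\kappa-\kappa w$, uniformly on sets bounded above. For $\theta_ew\le1$ it is at least $c_0(w^+)^\kappa-\kappa w$, which tends to infinity as $|w|\to\infty$. The limit has the unique minimizer $w=1$. Since $p_e\ge a_e\tau^4$, it follows that

$$t_e\le1\ \text{ and }\ J_e(t_e)-\mu_e=o(\tau^4)\quad\Longrightarrow\quad H(t_e)/p_e\to1.\tag{5}$$

We apply Lemma 3 to the tame functions and the maps

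$$\Psi_\varepsilon(t):=\tau^{-5}\Big(R(t)-\sum_e(\gamma_et_e+\mu_e)\Big),\qquad \pi_\varepsilon(t):=(t_i/\varepsilon)_{i\in V}.$$

With $x=\pi_\varepsilon(t)$, equation (3) becomes

$$\Psi_\varepsilon(t)=\sum_e\frac{J_e(t_e)-\mu_e}{\tau^5}+\sum_ea_e\frac{H(t_e)}{p_e}\prod_{i\in e}\frac{H(\varepsilon x_i)}{\tau}+\frac{\operatorname{err}(t)}{\tau^5}.\tag{6}$$

Note that $H(\varepsilon x_i)/\tau\to(x_i^+)^\kappa$, uniformly for $x_i$ bounded above.

*Condition (L1).* Take $t_i=\varepsilon x_i$, and let $t_e$ attain $\mu_e$. By (5), $\Sigma(t)=O(\tau^3)$, so $\operatorname{err}(t)=O(\tau^6)$. Thus (6) tends to $\Phi_a(x)$.

*Condition (L2).* Let $\ell(x)=\lambda x+\beta$ be a minorant of $\Phi_a$. As $\Phi_a$ vanishes for $x\le0$, we have $\lambda\ge0$ and $\beta\le0$. Suppose that, along a sequence $\varepsilon\to0$, there are points $t$ with

$$\Psi_\varepsilon(t)\le\ell(x)-\eta,\qquad x=\pi_\varepsilon(t),\tag{7}$$

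for a fixed $\eta>0$. We have $\gamma_e=O(\tau^{3-3/\kappa})$, $\mu_e\le0$ and $\tau^5/\varepsilon=o(\tau^4)$. Hence (4) and (7) give

$$c_0\min\{u^\kappa,u\}\le K\tau^{3-3/\kappa}u+o(\tau^4).$$

It follows that $u=O(\tau^{3/\kappa})$. Therefore $\Sigma(t)=O(\tau^3)$, and eventually $t_e\le1$ and $t_i\le2$.

All terms of the two sums in (6) are now nonnegative, and the last term is at least $-K\tau$. Moreover, $\ell(x)\le K/\varepsilon=o(1/\tau)$. So (7) implies $J_e(t_e)-\mu_e=o(\tau^4)$, and (5) gives $H(t_e)/p_e\to1$ for every $e$.

The loops then contribute at least $c_0\sum_i(x_i^+)^\kappa$ to (6), while $\ell(x)\le\lambda x^+$. By (7), $x$ is bounded above. Uniform convergence in (6) now gives

$$\Psi_\varepsilon(t)\ge\Phi_a(x)-o(1)\ge\ell(x)-o(1),$$

which contradicts (7). ∎

### 3.3 From powers to quartic polynomials

We choose the weights on a pair of vertices so that a minimum becomes degenerate. Let

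$$g(x,x'):=(x^+)^\kappa+(x'^+)^\kappa+(\kappa-1)(x^+x'^+)^\kappa-\kappa^2(x+x')+2\kappa^2-\kappa-1.$$

For $\kappa=2$ and $x,x'\ge0$, this equals $(xx'-1)^2+(x+x'-2)^2$.

**Lemma 5** *For every $\kappa>1$, the function $g$ vanishes at $(1,1)$ and is positive elsewhere. Moreover,*

$$|x|+|x'|+(x^+)^\kappa+(x'^+)^\kappa+(x^+x'^+)^\kappa\le K(1+g(x,x')),\tag{8}$$

*and, as $(\sigma,\nu)\to0$,*

$$g(1+\sigma+\nu,1+\sigma-\nu)=\kappa^2(\kappa-1)\Big[2\Big(\sigma-\frac{\nu^2}4\Big)^2+\frac{2\kappa-1}{24}\nu^4\Big]+o(\sigma^2+\nu^4).\tag{9}$$

*Proof* Since $\kappa>1$, $g$ is at least $c_0$ times the left-hand side of (8), minus a constant. So $g$ attains its minimum, and (8) follows once we know that $g\ge0$.

The function $g$ is continuously differentiable. At a stationary point, $x,x'>0$ and

$$\kappa x-x^\kappa=(\kappa-1)(xx')^\kappa=\kappa x'-x'^\kappa.$$

If $x=x'$, then $x^{\kappa-1}(1+(\kappa-1)x^\kappa)=\kappa$, so $x=1$.

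Otherwise, by symmetry, write $x=\rho e^u$ and $x'=\rho e^{-u}$ with $u>0$. The difference and the sum of the two equations give

$$\rho^{\kappa-1}=\frac{\kappa\sinh u}{\sinh\kappa u},\qquad \rho^\kappa=\frac{\sinh((\kappa-1)u)}{(\kappa-1)\sinh u}.$$

Put $\Lambda(u):=\log(\sinh(u)/u)$. Eliminating $\rho$ yields

$$\kappa\Lambda(\kappa u)+(\kappa-1)\Lambda((\kappa-1)u)=(2\kappa-1)\Lambda(u).$$

On $(0,\infty)$ the function $\Lambda$ is increasing, and $\Lambda''(u)=u^{-2}-\sinh^{-2}u>0$. Also $\kappa^2+(\kappa-1)^2\ge2\kappa-1$. By Jensen's inequality the left-hand side is strictly larger than the right-hand side, a contradiction. Thus $(1,1)$ is the unique minimizer, and $g(1,1)=0$.

Finally, expand $g$ by the binomial series, using $xx'=1+2\sigma+\sigma^2-\nu^2$. The terms in $\sigma$ and $\nu^2$ cancel, leaving

$$\kappa^2(\kappa-1)\Big[2\sigma^2-\sigma\nu^2+\frac{\kappa+1}{12}\nu^4\Big]+o(\sigma^2+\nu^4).$$

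This is (9). ∎

**Lemma 6** *Let $V$ be partitioned into $N$ pairs, each of which is an edge. Let $P(w_1,\dots,w_N)$ be a polynomial of degree at most two. Suppose that, whenever $w_jw_l$ with $j\ne l$ occurs in $P$, all four edges between pairs $j$ and $l$ belong to $E$. Under the assumptions of Theorem 1, if $Q_G$ is tame, then so is*

$$\Phi(w):=\sum_{j=1}^Nw_j^4+P(w).$$

*Proof* We may assume that $P$ is a quadratic form. Denote the variables of pair $j$ by $x_j=1+\sigma_j+\nu_j$ and $x_j'=1+\sigma_j-\nu_j$, and put

$$X_j:=\frac{(x_j^+)^\kappa-1}{\kappa},\qquad X_j':=\frac{(x_j'^+)^\kappa-1}{\kappa}.$$

Construct $\tilde P$ from $P$ as follows. A term $\alpha w_jw_l$ with $j\neq l$ becomes $\alpha X_jX_l$ if $\alpha>0$, and $|\alpha|X_jX_l'$ if $\alpha<0$. A term $\alpha w_j^2$ becomes $-\alpha X_jX_j'$. Define

$$\Gamma:=\frac{24}{\kappa^2(\kappa-1)(2\kappa-1)}\sum_jg(x_j,x_j'),\qquad \Psi_\varepsilon:=\varepsilon^{-4}\Gamma+\varepsilon^{-2}\tilde P,\qquad \pi_\varepsilon:=\nu/\varepsilon.$$

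For small $\varepsilon$, the function $\Psi_\varepsilon$ is an affine function plus some $\Phi_a$ with $a\ge0$. Indeed, $\Gamma$ dominates the coefficients of loops and of edges within pairs, and all other coefficients are nonnegative by construction. So $\Psi_\varepsilon$ is tame by Lemma 4.

Put $\rho:=\big(\sum_j(\sigma_j^2+\nu_j^4)\big)^{1/4}$. As $\rho\to0$, we have $X_j=\nu_j+O(\rho^2)$ and $X_j'=-\nu_j+O(\rho^2)$. Together with (9), this gives

$$\Gamma=\sum_j\Big[\nu_j^4+\frac{48}{2\kappa-1}\Big(\sigma_j-\frac{\nu_j^2}4\Big)^2\Big]+o(\rho^4),\qquad \tilde P=P(\nu)+O(\rho^3).\tag{10}$$

Taking $\nu=\varepsilon w$ and $\sigma_j=\nu_j^2/4$ proves (L1).

For (L2), suppose that $\Psi_\varepsilon\le\ell(\nu/\varepsilon)-\eta$ along a sequence of points with $\varepsilon\to0$, where $\ell\le\Phi$ and $\eta>0$. Every nonconstant monomial with a negative coefficient in $\tilde P$ is of a type that appears in (8). Hence $-\tilde P$ and $\|\nu\|$ are at most $K(1+\Gamma)$ everywhere.

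Thus $\Gamma\le K\varepsilon^2(1+\Gamma)$ along the sequence. So $\Gamma\to0$, and Lemma 5 gives $\rho\to0$. Now (10) implies

$$c_0\rho^4\le K(\varepsilon^2\rho^2+\varepsilon^3\rho+\varepsilon^4),$$

so $\rho=O(\varepsilon)$. Using (10) again, we get $\Psi_\varepsilon\ge\Phi(\nu/\varepsilon)-o(1)$, a contradiction. ∎

### 3.4 From quartic polynomials to quadratic equations

The recourse variables play no further role in this section, and we reuse the letter $y$.

**Definition 3** A *system of order $s$* is a finite list of affine equations $l_h(u,y)=0$ in $(u,y)\in\mathbb R^s\times\mathbb R^s$. We require that each index $j$ belongs to a set $I$ for which one of the equations reads $\sum_{i\in I}y_i=\text{constant}$. The *solution set* is

$$Z:=\{(u,y):\ l_h(u,y)=0\text{ for all }h,\quad y_j=u_j^2\text{ for all }j\}.$$

The *graph of the system* has a group of four vertices for each index. Two vertices, possibly equal, are adjacent if they lie in the same group or if their indices occur in a common equation.

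**Lemma 7** *Let $G$ be the graph of a system with $Z\ne\emptyset$, possibly with extra edges. Under the assumptions of Theorem 1, suppose that $Q_G$ is tame. Then the matrix with entries $f(\zeta)$, where $\zeta\in Z$ and $f$ is affine with $0\le f\le1$ on $Z$, is factorable.*

*Proof* For scalars $u$ and $y$, make the invertible affine substitution $w_\pm:=u\pm\big(\varepsilon y-\frac1{6\varepsilon}\big)$. Up to a polynomial of degree two, $\frac12(w_+^4+w_-^4)$ equals

$$
\begin{aligned}
h_\varepsilon(u,y)&:=(y-u^2)^2+6\varepsilon^2u^2y^2-\tfrac23\varepsilon^2y^3+\varepsilon^4y^4\\
&\phantom{:}=\tfrac89(y-u^2)^2+\big(\tfrac13(y-u^2)-\varepsilon^2y^2\big)^2+\tfrac{16}3\varepsilon^2u^2y^2.
\end{aligned}
$$

Split each group into two pairs, one for $w_+$ and one for $w_-$. Lemma 6 shows that

$$\Psi_\varepsilon:=\varepsilon^{-1}\Big(\sum_jh_\varepsilon(u_j,y_j)+\sum_hl_h^2\Big)$$

is tame. We apply Lemma 3 with $\pi_\varepsilon$ the identity, and with $\Phi$ equal to $0$ on $Z$ and $+\infty$ elsewhere. Condition (L1) holds because $\Psi_\varepsilon=O(\varepsilon)$ on $Z$.

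Put $\Pi:=\sum_j(y_j-u_j^2)^2+\sum_hl_h^2$, so that $\Psi_\varepsilon\ge8\Pi/(9\varepsilon)$. The equations required in Definition 3 give $u_j^2\le K(1+\sqrt\Pi)$ for each $j$. Hence $\|(u,y)\|\le K(1+\sqrt\Pi)$.

Suppose that $\Psi_\varepsilon\le\ell-\eta$ along a sequence of points with $\varepsilon\to0$, where $\ell$ is affine, $\ell\le0$ on $Z$, and $\eta>0$. Then $\Pi\le K\varepsilon(1+\sqrt\Pi)$. So $\Pi\to0$, and the points have a cluster point in $Z$. At that point $\ell\ge\eta$, a contradiction. This proves (L2).

Thus $\Phi$ is tame. The stated matrix is a bounded submatrix of its slack matrix, so Lemma 1 applies. ∎

### 3.5 Proof of Theorem 1

Let $\Delta:=\{y\in\mathbb R^5_+:\sum_iy_i=1\}$, and let $\mathcal C$ be the cone of quadratic forms in five variables that are nonnegative on $\Delta$. Bodirsky et al. (2022) prove that this copositive cone is not a linear image of the solution set of any linear matrix inequality.

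Consequently, there are no positive semidefinite matrices $A(y)$ and $B(h)$ of a common finite order such that

$$h(y)=\langle A(y),B(h)\rangle\qquad\text{for all }y\in\Delta\text{ and all }h\in\mathcal C\text{ with }\max_\Delta h\le1.\tag{11}$$

Otherwise, by scaling, $\mathcal C$ would be the set of forms $h$ for which some $B\succeq0$ satisfies $h(y)=\langle A(y),B\rangle$ for all $y\in\Delta$. These equations define a linear subspace of pairs $(h,B)$, which contradicts the cited result.

By Lemma 2, it suffices to derive (11) from tameness of $Q_G$.

*Part (a).* Consider the following system of order 16.

- Impose $y_1+\dots+y_5=1$.
- Set $u_6,\dots,u_{15}$ equal to the ten forms $y_i$ ($i\le4$) and $y_i+y_j$ ($i<j\le4$).
- Impose $y_6+\dots+y_{16}=10$.

The projection of $Z$ on $(y_1,\dots,y_5)$ is $\Delta$. On $Z$, every quadratic form in these five variables is a linear combination of the fifteen functions

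$$1,\quad y_1,\dots,y_4,\quad y_6,\dots,y_{15},\tag{12}$$

all of which take values in $[0,1]$.

The graph of the system has 64 vertices. By Lemma 7, the matrix $h(y)$ in (11) is factorable. Here $d=0$, so each $S_j$ in (1) is a product of a nonnegative function of $y$ and a nonnegative function of $h$. Appending these functions to $A$ and $B$ as diagonal entries gives (11).

*Part (b).* We enlarge the system. Add the equation $y_{17}+y_{18}=1$ and write $x:=y_{17}$, so that $x$ ranges over $[0,1]$.

Given an affine function $\psi$ with values in $[0,1]$ on $Z$, we can add three new indices $i,j,l$ and the equations

$$u_i=\frac{x+\psi}2,\qquad u_j=\frac{x-\psi}2,\qquad y_i+y_j+y_l=1.$$

Every old solution extends to a new one, and $x\psi=y_i-y_j$ on the new solution set. Do this $2D$ times in succession for each function in (12).

The resulting system has order $18+90D$. It has $13+90D$ equations, each involving at most eleven indices. Its graph $G$ therefore has at most $Md$ vertices and edges in total, for an absolute constant $M$.

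For $I\subset[0,1]$ with $|I|=D$, and for $h$ as in (11), put

$$f_{I,h}(x,y):=h(y)\prod_{a\in I}(x-a)^2,\qquad (x,y)\in[0,1]\times\Delta.$$

These functions take values in $[0,1]$ and agree on $Z$ with affine functions. By Lemma 7, the matrix of their values has a factorization (1).

We remove the terms $S_j$ by a Ramsey argument of the kind developed by Averkov (2019) and Saunderson (2020), following Fawzi (2019). For a finite set $I\subset[0,1]$, let $U_j(I)$ be the span of the rows of $S_j$ indexed by $I\times\Delta$. Its dimension is at most $D$. By the infinite Ramsey theorem, there is an infinite set $X_0\subset[0,1]$ such that, for $I\subset X_0$ with $|I|\le D+1$, the dimension of $U_j(I)$ depends only on $j$ and $|I|$.

Fix $I\subset X_0$ with $|I|=D$, and fix $x_0\in X_0\setminus I$. For each $j$, the dimensions for sizes $0,\dots,D+1$ are nondecreasing integers between $0$ and $D$. Two consecutive ones are therefore equal. Hence there is a set $I'\subseteq I$ with

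$$U_j(I'\cup\{x_0\})=U_j(I').$$

The function $f_{I,h}$ vanishes on $I\times\Delta$. Since all terms in (1) are nonnegative, its column in $S_j$ vanishes there too. By the equality of spans, that column also vanishes on $\{x_0\}\times\Delta$. This holds for all $j$ and $h$, so

$$h(y)\prod_{a\in I}(x_0-a)^2=\langle A(x_0,y),B(f_{I,h})\rangle.$$

The product on the left is a positive constant, and (11) follows. ∎

## 4 Assumptions under which a formulation exists

Every convex function on $\mathbb R^m$ has a formulation with $d=m+1$, since its epigraph can serve as $K_1$. The linear order in Theorem 1(b) is therefore optimal. For simple integer recourse, $Q^{**}$ is a sum of univariate convex functions, so $d=2$ suffices for every $m$ and every distribution.

Next we show that the condition $\kappa>1$ cannot be relaxed. The change occurs exactly at the uniform distribution.

**Corollary 1** *Let the components of $\omega$ be independent, with $\mathbb P\{\omega_i>x\}=(1-x)^\kappa$ for $x\in[0,1]$.*

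*(a) If $0<\kappa\le1$, then $\alpha^*=0$ is a valid choice, and $Q^{**}=Q_{\alpha^*}$ for every TU model satisfying (i) and (ii).*

*(b) If $\kappa>1$, then all conclusions of Theorem 1 hold.*

*Proof* Part (b) is immediate. For (a), the function $\mathbb E[\lceil\omega_i-x\rceil+x]$ has period one and equals $(1-x)^\kappa+x\ge1$ on $[0,1)$, with equality at $x=0$. So we may take $\alpha^*=0$, and then $Q_{\alpha^*}(z)=v_{LP}(\mathbf 1-z)$.

Jensen's inequality and monotonicity give

$$Q(z)\ge v_{LP}\big(\mathbb E\lceil\omega-z\rceil\big)\ge v_{LP}(\mathbf 1-z).$$

Equality holds at integer $z$, since $W$ is TU. A rational $z$ lies on a segment from $\mathbf 1$ to an integer point, and $v_{LP}(\mathbf 1-\cdot)$ is affine on that segment by positive homogeneity. Hence $Q^{**}(z)=v_{LP}(\mathbf 1-z)$ for rational $z$, and by continuity for all $z$. ∎

A linear formulation may also exist when the α\*-approximation fails. The following observation covers the step density in Example 1 of Romeijnders and Van der Vlerk (2012). It uses the familiar link between coordinatewise concavity and polyhedral convex envelopes; see Tardella (2004).

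**Proposition 1** *Assume (i)–(iii). Let the components of $\omega$ be independent and bounded. Suppose that each has a density that is nondecreasing on each interval of some finite partition of $\mathbb R$. Then $Q^{**}$ is polyhedral.*

*Proof* Let $\mathcal A$ be the finite set of break points of all the partitions. Fix all coordinates of $z$ except $z_i$. By independence, $Q(z)=\mathbb E[\varphi(\lceil\omega_i-z_i\rceil)]$ for a nondecreasing function $\varphi$ on $\mathbb Z$. On a bounded interval this equals a constant plus a finite sum of terms

$$\big(\varphi(l+1)-\varphi(l)\big)\,\mathbb P\{\omega_i>z_i+l\},\qquad l\in\mathbb Z.$$

It is therefore concave in $z_i$ between consecutive points of $\mathcal A+\mathbb Z$. Treating the coordinates in turn, we see that the epigraph of $Q^{**}$ is the closed convex hull of the finitely many sets

$$E_\alpha:=\{(z,\theta): z\in\alpha+\mathbb Z^m,\ \theta\ge Q(z)\},\qquad\alpha\in\mathcal A^m.$$

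The vector $\lceil\omega-\alpha\rceil$ takes finitely many values $s$, with probabilities $p_s$. Thus $E_\alpha$ is the vertical ray added to the image, under $(l,y)\mapsto(\alpha+l,\sum_sp_sqy^s)$, of the integer points of the rational polyhedron

$$\{(l,y):\ Wy^s+l\ge s,\ y^s\ge0\text{ for all }s\}.$$

The integer hull of a rational polyhedron is a polyhedron (Meyer (1974)). So is the closed convex hull of finitely many polyhedra (Rockafellar (1970), Theorem 19.6). ∎

## 5 Discussion and future research directions

The failure of the α\*-approximation cannot be repaired in general by a finite semidefinite model, even one supplemented by arbitrary convex constraints of bounded dimension. For independent, identically distributed right-hand sides with a compactly supported piecewise polynomial density, the contrast is simple to state. A step density gives a polyhedral hull for every integer recourse matrix. A continuous density gives a hull without a semidefinite formulation for the TU matrix of Theorem 1(a).

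The results concern the hull on all of $\mathbb R^m$. They exclude exact formulations, and arbitrarily accurate uniform approximations of fixed size. They do not exclude good approximations of growing size, and the proof gives no rate for that growth. Theorem 1 also does not cover unbounded right tails, or densities that decrease to a positive value at the right end point. Settling these cases, and finding the smallest number of rows for which a counterexample exists, are natural next steps.
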